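\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{Slowdown Minimization with Unknown Job Sizes:\\ An Optimal Competitive Ratio by Tuning Surrogate Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The slowdown of a job is its response time divided by its size. If sizes are revealed only at completion, then neither the scheduler nor the job knows the cost that is being minimized. How well can a link be shared in this situation? For a scheduler with any fixed speed advantage, the optimal competitive ratio for mean slowdown has been known since 2003 to lie between $\Omega(\log B)$ and $O(\log^2 B)$, where $B$ is the ratio of the largest size to the smallest. This paper closes the gap. Our scheduler resembles the two-level design that Ji and Ying proposed for network utility maximization with unknown utilities. The lower level shares the link by maximizing concave surrogate utilities, and the upper level tunes one parameter of each surrogate from congestion feedback. The resulting deterministic scheduler is $O(\min\{n,\log B\})$-competitive on $n$ jobs, which is optimal even among randomized schedulers. The same tight bound holds for every $\ell_q$ norm of slowdown with $1\le q<\infty$, where the previous bound was $O(\log^{1+1/q}B)$. We also show that the previous bounds cannot be improved for the scheduler that attains them, Shortest Elapsed Time First.
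\end{abstract}

\section{Introduction}
Slowdown, also called stretch, is a standard measure of service quality in servers and networks \cite{BCM98,pFabric}. It expresses the expectation that a short transfer should finish quickly, while a long one can tolerate a proportionally longer delay. With known sizes the problem is well understood on a single link, where Shortest Remaining Processing Time is $2$-competitive for mean slowdown \cite{MRSG}. Often, however, the size of a job becomes known only when the job ends. A scheduler for this setting is called non-clairvoyant \cite{MPT94}. Operating systems and datacenter transports \cite{PIAS} then favor the jobs that have received the least service, and the idealized form of this rule is Shortest Elapsed Time First (SETF).

Unknown sizes do little harm when the cost of delaying each job is known. With an arbitrarily small speed advantage, constant competitive ratios are possible for mean response time \cite{KP00} and for weighted response time \cite{BD07}. Maximizing logarithmic utilities with the known weights also gives strong guarantees under general packing constraints \cite{IKM18,JLZ26}. Slowdown is different because the weight of a job is the reciprocal of its hidden size. Bansal, Dhamdhere, K\"onemann and Sinha \cite{BDKS} proved that without extra speed the competitive ratio for mean slowdown is $\Omega(\min\{n,B\})$. Here $n$ is the number of jobs and $B$ is the ratio of the largest size to the smallest. They also proved that SETF with speed $1+\eta$ is $O(\eta^{-5}\log^2B)$-competitive, and that every scheduler with constant speed has ratio $\Omega(\min\{n,\log B\})$. For the $\ell_q$ norm of slowdown, Bansal and Pruhs \cite{BP03} proved the bound $O(\log^{1+1/q}B)$ for SETF at any fixed speed above one. These results leave the following question open.

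\smallskip
{\em What is the optimal competitive ratio for slowdown when jobs of unknown size arrive over time?}
\smallskip

The answer is $\Theta(\log B)$ for mean slowdown if all jobs arrive together \cite{BDKS}. To our knowledge, the gap for general arrivals has not been narrowed since these two papers.

We treat the question as one of resource allocation with unknown utilities. For network utility maximization (NUM) \cite{KMT98}, Ji and Ying \cite{JY23} proposed to run a standard allocation algorithm on parameterized surrogate utilities, and to let an upper level tune each user's parameter from feedback. Our scheduler shares the idea of tuning one parameter per user. Their hypergradient is not available here, since a job learns its true utility only when it leaves, so we tune with a congestion price instead. Two further ingredients come from networking. Combining rate regulators with a priority queue goes back to Zhang and Ferrari \cite{ZF93}, and charging traffic for the busy periods in which it takes part goes back to Gibbens and Kelly \cite{GK99}. The contributions are as follows.
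\begin{itemize}
\item We design a deterministic scheduler, Price-Tuned Pacing (PTP). Jobs with little attained service have priority, but each job is held to a pace, which decreases as the job pays for congestion. The scheduler knows neither $n$ nor $B$.
\item We prove that PTP with any fixed speed above one is $O(\min\{n,\log B\})$-competitive for the $\ell_q$ norm of slowdown, with a constant independent of $q$. This matches the lower bound. For mean slowdown at speed $1+\eta\le2$, the ratio is $O(\eta^{-5}\log B)$. For speeds $s\geq2$, the optimal ratio is $\Theta(\min\{n,\log B\}/s)$.
\item We prove that SETF has ratio $\Omega(\log^{1+1/q}B)$ at every constant speed. The gap therefore could not have been closed by a better analysis of SETF.
\end{itemize}

\section{Problem Formulation}
A single link serves $n$ jobs. Job $j$ arrives at time $r_j\ge0$ and has size $p_j$. At time $t$ the scheduler gives rates $y_j(t)\geq0$, with $\sum_jy_j(t)\le1$, to the jobs that have arrived and are unfinished. The attained service of job $j$ is $x_j(t)=\int_0^ty_j$, and the job completes at the first time $C_j$ with $x_j(C_j)=p_j$. The scheduler learns of job $j$ at time $r_j$, and learns $p_j$ only at time $C_j$. For a given $q\in[1,\infty)$, the goal is to minimize
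\begin{equation}\label{eq:obj}
\|S\|_q=\Big(\sum_{j=1}^nS_j^q\Big)^{1/q},\qquad S_j=\frac{C_j-r_j}{p_j}.
\end{equation}
The case $q=1$ is mean slowdown.

The benchmark is an optimal offline schedule on a link of capacity $1/s$, where $s>1$. After rescaling time, this is the usual model in which the online scheduler has speed $s$ \cite{KP00}. We write $C_j^*$ and $S_j^*$ for the completion times and slowdowns of the benchmark, and put $\epsilon=1-1/s$. A scheduler is $R$-competitive if $\|S\|_q\le R\|S^*\|_q$ on every instance. For a randomized scheduler, the left side is replaced by its expectation.

The {\em class} of job $j$ is $\lfloor\log_2p_j\rfloor$, and $K$ denotes the number of nonempty classes. With $B=\max_jp_j/\min_jp_j$, we have
\[
K\le\min\{n,\,2+\log_2B\}.
\]
We choose the unit of work so that $p_j\geq1$ for all $j$. The unit may be arbitrarily smaller than the smallest job without affecting any bound. Section~\ref{sec:disc} removes this convention.

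\subsection{The Traditional Solution with Fixed Surrogates}
Divide the work of each job into blocks. For $k=0,1,2,\dots$, {\em block $k$} consists of the positions $[2^k-1,2^{k+1}-1)$, so it has size $2^k$. An unfinished job is in the block $k_j(t)$ that contains $x_j(t)$. Its last block, which may be incomplete, has the index $\bar k_j$ given by $2^{\bar k_j}-1<p_j\le2^{\bar k_j+1}-1$.

SETF shares the link equally among the jobs with the least attained service. Its discrete form, the multilevel feedback rule, always serves a job with the smallest block index. This rule solves a single-link NUM problem with the fixed surrogate utilities $4^{-k_j(t)}y_j$.

\subsection{Slowdown Minimization via Tuned Surrogates}
We give job $j$ a parameter $\sigma_{j,k}\ge1$ for each block $k$, chosen when the job enters that block. It is the time that the job allots to each unit of work in the block. Write $\sigma_j(\xi)=\sigma_{j,k}$ for positions $\xi$ in block $k$. The {\em due time} of position $x$ and the {\em lag} of the job are
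\[
D_j(x)=r_j+\int_0^x\sigma_j(\xi)\,d\xi,\qquad g_j(t)=t-D_j(x_j(t)).
\]
A job may catch up at any rate, but it may not run ahead of its due times. Accordingly, the lower level solves
\begin{equation}\label{eq:lower}
\max_{y\geq0,\ \sum_jy_j\le1}\ \sum_j4^{-k_j(t)}\min\{y_j,\bar y_j(t)\},\qquad
\bar y_j(t)=\begin{cases}1/\sigma_{j,k_j(t)}&\text{if }g_j(t)=0,\\ 1&\text{if }g_j(t)>0.\end{cases}
\end{equation}
We always take the following greedy solution. Order the jobs by block index, breaking ties by a fixed order of arrival. In this order, give each job the smaller of $\bar y_j(t)$ and the capacity that remains. The task of the upper level is to choose the parameters $\sigma_{j,k}$ online so that the true objective \eqref{eq:obj} is small.

\section{Algorithm and Main Results}
\subsection{Challenges with Fixed Surrogates}
The following proposition shows where the traditional solution loses. It applies to both SETF and the multilevel feedback rule.

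\begin{proposition}\label{prop:setf}
Suppose that, for every $k\geq1$, a scheduler never completes a job of size $2^k$ while an unfinished job that arrived earlier has attained service less than $2^{k-1}$. For every integer $L\ge1$, there is an instance with $B=8^L$ on which
\[
\|S\|_q\ \geq\ \frac13\Big(\frac{L}{9s}\Big)^{1+1/q}\|S^*\|_q .
\]
\end{proposition}

The instance begins with a burst of large jobs from $L$ different classes. The benchmark can sort them and an online scheduler cannot, which costs a factor $L$. The burst then passes through $L$ blocks at full rate, and in each block it delays a new stream of small jobs. This repetition costs the further factor $L^{1/q}$.

To avoid the repetition, a burst that has caused congestion should slow down. But pacing moves work to later times, where it can cause congestion that the benchmark never sees. That congestion in turn leads to more pacing. The tuning must be strong enough to restrain a burst and weak enough to keep this feedback loop stable.

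\subsection{Proposed Two-Level Algorithm}
\begin{definition}
A time is {\em $l$-saturated} if the jobs in blocks $0,\dots,l$ receive total rate $1$. A {\em busy period of level $l$} is a maximal interval of $l$-saturated times, and $\cB_l$ is the set of these intervals. Put $T_l(t)=t-a$ if $t\in[a,b)\in\cB_l$, and $T_l(t)=0$ if $t$ is not $l$-saturated.
\end{definition}

Work in block $k$ that is served at time $t$ is charged the unit price
\begin{equation}\label{eq:price}
\pi_k(t)=\sum_{l\geq k}2^{-l}\Big(\frac{T_l(t)}{2^l}\Big)^q .
\end{equation}
The {\em payment} of job $j$ for block $k$ is $m_{j,k}=\int\pi_k(t)y_j(t)\,dt$, where the integral is over the time that the job spends in this block. The upper-level update is
\begin{equation}\label{eq:update}
\sigma_{j,0}=1,\qquad \sigma_{j,k+1}^q=\sigma_{j,k}^q+\theta^q\,m_{j,k},
\end{equation}
where $\theta>0$ is a stepsize.

\begin{algorithm}[h]
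\caption{Price-Tuned Pacing (PTP)}
\begin{algorithmic}[1]
\STATE {\bf Input:} exponent $q$ and stepsize $\theta$.
\STATE When job $j$ arrives, set $\sigma_{j,0}=1$.
\STATE {\bf Lower level:} at all times, use the greedy solution of \eqref{eq:lower}.
\STATE {\bf Feedback:} charge each job the price \eqref{eq:price} for the work it receives.
\STATE {\bf Upper level:} when a job enters a new block, set its parameter by \eqref{eq:update}.
\end{algorithmic}
\end{algorithm}

Every quantity in PTP depends only on past arrivals, service and completions, so PTP is non-clairvoyant. The values $T_l(t)$ coincide for all $l$ beyond the largest block index used so far, and hence the tail of \eqref{eq:price} is a geometric series.

The update has an interpretation in terms of $\alpha$-fairness \cite{MW00}, which the proofs do not use. If it were applied continuously to a job with rate $y=1/\sigma$, it would give $y^{-(q+1)}=1+(1+1/q)\theta^q\int\pi\,dt$. This is the demand of an $\alpha$-fair user with $\alpha=q+1$, who adds up prices over its lifetime as a network user adds them up over a route.

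\subsection{Main Results}
\begin{theorem}\label{th:main}
Let $q\in[1,\infty)$, $s>1$ and $\epsilon=1-1/s$. Choose
\begin{equation}\label{eq:params}
\delta=\frac{\epsilon}{6},\qquad\theta=\frac\delta2\Big(\frac{\delta}{12}\Big)^{1/q}.
\end{equation}
There is an absolute constant $C$ such that, on every instance with $K$ nonempty classes, PTP satisfies
\[
\|S\|_q\ \le\ C\,\epsilon^{-(3+2/q)}\,\frac Ks\,\|S^*\|_q .
\]
\end{theorem}

For fixed $s>1$ and $B\geq2$, the ratio is $O(\min\{n,\log B\})$. It depends only on the number of classes that occur. In particular, it is constant if the sizes cluster around a bounded number of unknown values, however far apart these are.

\section{Proof of the Main Result}
The analysis is organized around a potential that measures congestion. We regard each busy period as carrying its level, so one interval may occur at several levels. For $I\in\cB_l$, put $\lambda_I=|I|/2^l$, and define
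\[
\Phi=\sum_{l\ge0}\ \sum_{I\in\cB_l}\lambda_I^{q+1}.
\]
Let $\bar\sigma_j=\sigma_{j,\bar k_j}$ be the last and largest parameter of job $j$, and let $w_j(I)$ be the work that job $j$ receives during $I$. The propositions of this section are proved in the appendix. We begin with the basic properties of the schedule.

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item[(i)] PTP completes all jobs. Its rates are right-continuous and change finitely often, and all lags are nonnegative.
\item[(ii)] If an unfinished job $j$ has $g_j(t)>0$, then $t$ is $l$-saturated for every $l\geq k_j(t)$.
\item[(iii)] If $I=[a,b)$ is a busy period and $w_j(I)>0$, then $a\le D_j(x_j(a))\le D_j(x_j(b))\le b$.
\item[(iv)] $\Phi$ is finite, and $\sum_j\bar\sigma_j^q\le n+\theta^q\Phi/2$.
\end{enumerate}
\end{proposition}

Part (iii) says that the work served in a busy period also became due in that period. Next, a job can be slow only because of its own pace or because of a long busy period.

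\begin{proposition}\label{prop:slow}
$\sum_jS_j^q\le2^q\sum_j\bar\sigma_j^q+4^{q+1}\Phi$.
\end{proposition}

It remains to bound $\Phi$. Call $J_j=[r_j,C_j^*]$ the {\em window} of job $j$. We assign to each job a reference value $\beta_j$ such that all jobs could run at the rates $1/\beta_j$ throughout their windows.

\begin{proposition}\label{prop:budget}
There are numbers $\beta_j\geq1$ such that
\[
\sum_{j:\,t\in J_j}\frac1{\beta_j}\le1\quad\text{for all }t,\qquad\text{and}\qquad\|\beta\|_q\le\frac{15K}{s}\|S^*\|_q .
\]
\end{proposition}

This is the only step that loses a factor $K$. The numbers $\beta_j$ are used only in the analysis. They let us name the two possible causes of a busy period.

\begin{definition}\label{def:causes}
Let $k_j^*$ be the largest $k\le\bar k_j$ with $\sigma_{j,k}<\beta_j/\delta$. It exists because $\sigma_{j,0}=1$. Let $I=[a,b)$ be a busy period.
\begin{itemize}
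\item Work of job $j$ served during $I$ is {\em hasty in $I$} if it lies in a block $k\le k_j^*$ and $\lambda_I<2\beta_j/\delta$.
\item Job $j$ is {\em overdue in $I$} if $C_j^*<a-\delta|I|$ and $w_j(I)>p_j\big(\frac{\delta|I|}{a-r_j}\big)^2$.
\end{itemize}
\end{definition}

Hasty work comes from jobs that have not yet slowed down enough. Overdue jobs are still receiving substantial service after the benchmark has finished them.

\begin{proposition}\label{prop:dich}
In every busy period $I$, the hasty work is at least $\delta|I|$, or the overdue jobs receive work at least $\delta|I|$.
\end{proposition}

Let $\Phi_1$ be the contribution to $\Phi$ of the periods that satisfy the first alternative, and let $\Phi_2=\Phi-\Phi_1$. A job pays for its hasty work, and after paying enough it produces no more. This bounds $\Phi_1$, however many blocks the job passes through.

\begin{proposition}\label{prop:hasty}
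$\Phi_1\le2(q+1)\,\theta^{-q}\delta^{-(2q+1)}\sum_j\beta_j^q$.
\end{proposition}

The term $\Phi_2$ accounts for the congestion caused by pacing. The contribution of a job decays geometrically with the distance from its last block, so this bound is also independent of the number of blocks.

\begin{proposition}\label{prop:overdue}
$\Phi_2\le\frac{12}{\delta}\big(\frac2\delta\big)^q\sum_j\bar\sigma_j^q$.
\end{proposition}

\begin{proof}[{\bf Proof of Theorem \ref{th:main}}]
By \eqref{eq:params}, the coefficient in Proposition~\ref{prop:overdue} equals $\theta^{-q}$. Proposition~\ref{prop:basic}(iv) then gives $\Phi_2\le n\theta^{-q}+\Phi/2$. Since $\Phi$ is finite, it follows that $\Phi\le2\Phi_1+2n\theta^{-q}$. Proposition~\ref{prop:hasty} and the inequality $n\le\sum_j\beta_j^q$ yield
\[
\Phi\le X:=5(q+1)\,\theta^{-q}\delta^{-(2q+1)}\sum_j\beta_j^q .
\]
We also have $n\le X$ and $2\theta\le1$. Hence Propositions~\ref{prop:slow} and~\ref{prop:basic}(iv) give
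\[
\sum_jS_j^q\le2^qn+\Phi+4^{q+1}\Phi\le5\cdot4^qX .
\]
Take $q$-th roots and substitute $\theta^{-1}=2\cdot12^{1/q}\delta^{-1-1/q}$. This gives
\[
\|S\|_q\le8\big(300(q+1)\big)^{1/q}\delta^{-(3+2/q)}\|\beta\|_q\le4800\,\delta^{-(3+2/q)}\|\beta\|_q .
\]
The theorem follows from Proposition~\ref{prop:budget} and $\delta=\epsilon/6$.
\end{proof}

\section{Optimality of the Guarantee}
The factor $K/s$ cannot be improved. The lower bound below is essentially that of \cite{BDKS}. We include a proof to make its dependence on $s$ and $q$ explicit.

\begin{theorem}\label{th:lower}
For every $K\geq1$ and every randomized non-clairvoyant scheduler, there is an instance with $K$ jobs, of sizes $1,2,\dots,2^{K-1}$, on which $\mathbb E\|S\|_q\geq\frac{K}{8s}\|S^*\|_q$.
\end{theorem}

Now consider the instances with at most $n$ jobs and size ratio at most $B$, where $B\geq2$. Apply Theorem~\ref{th:lower} with $K=\min\{n,1+\lfloor\log_2B\rfloor\}$. Together with Theorem~\ref{th:main}, this shows that for every fixed $s>1$ the optimal competitive ratio is
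\[
\Theta\big(\min\{n,\log B\}\big),
\]
for deterministic and randomized schedulers alike, with constants independent of $q$. For $s\ge2$ we have $\epsilon\geq1/2$, so the optimal ratio is $\Theta(\min\{n,\log B\}/s)$ with absolute constants.

\section{Discussion on the Unit of Work}\label{sec:disc}
PTP uses a unit of work that is no larger than any job, such as one bit. SETF needs no such unit. The following nonconstructive argument shows that this difference does not affect the optimal ratio.

Let $x^{(h)}$ be the schedule of PTP when both work and time are measured in units of $2^{-h}$. This schedule is defined on every instance, since a job smaller than the unit simply ends in block $0$. On a fixed instance, the bound of Theorem~\ref{th:main} holds for all large $h$. Fix a free ultrafilter on the indices $h$, and let $x$ be the pointwise limit of $x^{(h)}$ along it. The limit respects arrival times and the link capacity. It also has $C_j\le\lim_hC_j^{(h)}$, so it satisfies the same bound.

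To see that the limit is non-clairvoyant, fix a time $t$. Change the arrivals after $t$, and replace the size of each job that is unfinished at $t$ by any $p_j'>x_j(t)$. For a set of indices $h$ in the ultrafilter, all these jobs satisfy $x_j^{(h)}(t)<\min\{p_j,p_j'\}$. For such $h$, the runs on the two instances agree up to time $t$, and therefore so do their limits.

\section{Conclusion and Future Work}
We determined, up to a constant factor, the competitive ratio of non-clairvoyant slowdown minimization on one link, at every fixed speed above one and for every $\ell_q$ norm with $1\le q<\infty$. Least-service priority with fixed surrogates loses an extra factor $\log^{1/q}B$, and tuning one parameter per job removes this loss. We have not optimized the absolute constant or the dependence on $\epsilon$. It remains open whether one scheduler is optimal for all $q$ simultaneously, and how the result extends to networks with several links.

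\appendix
\bigskip
\noindent{\bf\LARGE Appendix}

\section{Proof of Proposition \ref{prop:setf}}
Let $h=\lceil8s\rceil\le9s$, $M=L^2$, $\nu=hL$ and $Z=4^{L+1}$. At time $0$, release $\nu$ large jobs of each size $Z2^i$, for $i=0,\dots,L-1$. There are $N=\nu L=hM$ large jobs. For each $k=1,\dots,L$, release $M$ small jobs of size $2^k$, at the times $si2^k$ with $i=M,\dots,2M-1$. The sizes range from $2$ to $2^{3L+1}$, so $B=8^L$.

By assumption, no small job of size $2^k$ completes before time $N2^{k-1}\geq4sM2^k$. It arrives before time $2sM2^k$, so its slowdown is at least $2sM$. Thus $\|S\|_q\geq2sM(LM)^{1/q}$.

On a link of capacity $1/s$, every small job can be served on arrival, with slowdown $s$. The last one ends at time $sM2^{L+1}\le sZ$. Then serve the large jobs in increasing order of size. Those of size $Z2^i$ end by time $sZ+s\nu Z2^{i+1}$, so their slowdown is at most $3s\nu$. Since $LM\le N\nu$, we obtain
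\[
\|S^*\|_q^q\le LMs^q+N(3s\nu)^q\le2N(3s\nu)^q .
\]
The ratio is therefore at least $\frac{2L}{3h}\big(\frac L{2h}\big)^{1/q}\geq\frac13(L/h)^{1+1/q}$. \qed

\section{Proof of Proposition \ref{prop:basic}}
(i) Call arrivals, completions and changes of block {\em events}. There are finitely many of them. Between two events, the order of the jobs and their current parameters $\sigma_j$ are fixed. The lag evolves by $g_j'=1-\sigma_jy_j$, so the cap in \eqref{eq:lower} keeps it nonnegative.

Let $j$ be the first job in the order that has positive lag or receives less than $1/\sigma_j$. If there is none, the rates are constant until the next event. Otherwise, the jobs before $j$ keep zero lag, job $j$ takes all the remaining capacity, and later jobs receive nothing. These rates remain the greedy solution until the next event, or until the lag of $j$ decreases to zero. The latter requires a rate above $1/\sigma_j$. After it happens, $j$ keeps zero lag until the next event, and the role of $j$ passes to a later job, if any. Hence the rates change at most $n$ times between events.

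The first job in the order always receives at least its pace, which is positive, so the next event occurs in finite time. Payments and parameters stay finite because $T_l(t)\le t$.

(ii) A job with positive lag has cap $1$. All capacity therefore goes to this job and to the jobs before it, whose block indices are at most $k_j(t)$.

(iii) Let $I\in\cB_l$. The last inequality holds because the lag is nonnegative at time $\min\{b,C_j\}$, and the middle one because $D_j$ is increasing. For the first, if $r_j\geq a$, then $D_j(x_j(a))=r_j\geq a$. Suppose that $r_j<a$. Since $j$ is served during $I$, at all times just before $a$ it is unfinished and in a block of index at most $l$. These times are not $l$-saturated, so its lag is zero by (ii). Continuity gives $D_j(x_j(a))=a$.

(iv) The periods of one level are disjoint and end by time $\max_jC_j$. Level $l$ thus contributes at most $(2^{-l}\max_jC_j)^{q+1}$ to $\Phi$, so $\Phi$ is finite.

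During $I\in\cB_l$, work is served at total rate $1$, and all of it is charged the $l$-th term of \eqref{eq:price}. This term vanishes outside the periods of level $l$. Therefore
\[
\sum_j\sum_{k\le\bar k_j}m_{j,k}=\sum_l\sum_{I\in\cB_l}\int_0^{|I|}2^{-l}\Big(\frac u{2^l}\Big)^qdu=\frac{\Phi}{q+1}\le\frac\Phi2 .
\]
The claim follows from $\bar\sigma_j^q=1+\theta^q\sum_{k<\bar k_j}m_{j,k}$. \qed

\section{Proof of Proposition \ref{prop:slow}}
The jobs with $S_j\le2\bar\sigma_j$ contribute at most the first term. Consider a job with $S_j>2\bar\sigma_j$, and put $e_j=D_j(p_j)$. Since $e_j-r_j\le\bar\sigma_jp_j$, we have $C_j-e_j>e_j-r_j$.

The job has positive lag throughout $(e_j,C_j)$. By Proposition~\ref{prop:basic}(ii), this interval lies in a busy period $I=[a,b)$ of level $l=\bar k_j$. Assign the job to this period. Then
\[
[r_j,C_j]\subseteq[a-|I|,\,b],
\]
which is an interval of length $2|I|$.

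A job with $\bar k_j=l$ has $p_j\geq2^{l-1}$. For $l=0$ this uses $p_j\geq1$. Hence at most $2|I|/2^{l-1}=4\lambda_I$ jobs are assigned to $I$, and each has slowdown at most $4\lambda_I$. Together they contribute at most $4^{q+1}\lambda_I^{q+1}$. Summing over all periods proves the claim. \qed

\section{Proof of Proposition \ref{prop:budget}}
Call two jobs {\em neighbors} if they are in the same class and their windows intersect. Every job is its own neighbor. Let $d_j$ be the number of neighbors of $j$, and put $\beta_j=Kd_j$. The jobs of one class whose windows contain $t$ are pairwise neighbors, so their values $1/\beta_j$ sum to at most $1/K$. This proves the first inequality.

For the second, put $u_j=S_j^*/s=|J_j|/(sp_j)$. Every job in the class of $i$ has size greater than $p_i/2$, and the benchmark has capacity $1/s$. Consequently,
\begin{equation}\label{eq:pack}
\text{an interval of length $3|J_i|$ contains at most $6u_i$ windows from the class of $i$.}
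\end{equation}
Order the jobs by window length, breaking ties arbitrarily. Write $d_j=d_j^-+d_j^+$, where $d_j^+$ counts the neighbors that come strictly after $j$. By \eqref{eq:pack}, $d_j^-\le6u_j$.

Let $i_1,\dots,i_d$ be the later neighbors of $j$, listed in order, where $d=d_j^+$. The windows of $i_1,\dots,i_h$ all meet $J_j$. These windows and $J_j$ have length at most $|J_{i_h}|$. Thus \eqref{eq:pack} gives $h\le6u_{i_h}$, and
\[
(d_j^+)^q\le q\sum_{h=1}^dh^{q-1}\le q\sum_{h=1}^d(6u_{i_h})^{q-1}.
\]
Now sum over $j$. Each job $i$ appears on the right at most $d_i^-\le6u_i$ times, so $\sum_j(d_j^+)^q\le q\sum_i(6u_i)^q$. Since $q^{1/q}<3/2$,
\[
\|d\|_q\le6(1+q^{1/q})\|u\|_q\le15\|u\|_q .
\]
Multiplying by $K$ completes the proof. \qed

\section{Proof of Proposition \ref{prop:dich}}
Let $I=[a,b)\in\cB_l$, $T=|I|$ and $H=\delta T$. The total work served in $I$ is $T$, and every job served in $I$ has $r_j<b$. We bound the work that is neither hasty nor received by an overdue job. There are three cases, according to the position of the job's window.

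\smallskip
\noindent{\bf Windows contained in $(a-H,b)$.} The benchmark serves these jobs entirely within this interval. Their total size is at most $(T+H)/s\le(1-\epsilon)T+H$.

\smallskip
\noindent{\bf Windows that contain $a-H$ or $b$.} We claim that such a job $j$ receives at most $H/\beta_j$ work that is not hasty. Suppose first that $\lambda_I\geq2\beta_j/\delta$. Only blocks $0,\dots,l$ are served in $I$, so
\[
w_j(I)\le2^{l+1}=2T/\lambda_I\le H/\beta_j .
\]
Suppose next that $\lambda_I<2\beta_j/\delta$. Then the work that is not hasty lies in blocks $k>k_j^*$, where $\sigma_{j,k}\geq\beta_j/\delta$. Proposition~\ref{prop:basic}(iii) gives
\[
\int_{x_j(a)}^{x_j(b)}\sigma_j(\xi)\,d\xi\le T,
\]
so this work is at most $\delta T/\beta_j=H/\beta_j$. This proves the claim. By Proposition~\ref{prop:budget}, applied at the times $a-H$ and $b$, the total in this case is at most $2H$.

\smallskip
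\noindent{\bf Windows that end before $a-H$.} Put $A_j=a-r_j>H$. A job in this case that is not overdue receives at most $p_j(H/A_j)^2$. For $A\geq H$, the jobs of this case with $A_j\le A$ have their windows in $[a-A,a-H]$, so their total size is at most $A-H$. Summing over the jobs of this case gives
\[
\sum_jp_j\frac{H^2}{A_j^2}=\int_H^\infty\frac{2H^2}{A^3}\sum_{j:\,A_j\le A}p_j\,dA\le\int_H^\infty\frac{2H^2(A-H)}{A^3}\,dA=H .
\]

The three bounds add up to $(1-\epsilon)T+4H=T-2\delta T$. The remaining work is at least $2\delta T$, and all of it is hasty or received by overdue jobs. One of the two kinds therefore amounts to at least $\delta T$. \qed

\section{Proof of Proposition \ref{prop:hasty}}
For $I\in\cB_l$, let $P_j(I)$ be the amount that job $j$ pays, through the $l$-th term of \eqref{eq:price}, for its work that is hasty in $I$. This term of the price increases during $I$, and work is served at total rate $1$. A given amount of work is therefore cheapest if it is served at the start of $I$. If the hasty work is at least $\delta|I|$, it follows that
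\begin{equation}\label{eq:paylow}
\sum_jP_j(I)\geq\int_0^{\delta|I|}2^{-l}\Big(\frac u{2^l}\Big)^qdu=\frac{\delta^{q+1}}{q+1}\lambda_I^{q+1}.
\end{equation}

Now fix $j$, write $k^*=k_j^*$, and sum $P_j(I)$ over the periods of all levels. Periods of one level are disjoint, so no part of a payment is counted twice. By \eqref{eq:update}, the blocks before $k^*$ contribute at most
\[
\sum_{k<k^*}m_{j,k}=\frac{\sigma_{j,k^*}^q-1}{\theta^q}\le\Big(\frac{\beta_j}{\delta\theta}\Big)^q .
\]
Block $k^*$ has size at most $2^{k^*}$. Its work is hasty only in periods of level $l\ge k^*$ with $\lambda_I<2\beta_j/\delta$. It thus contributes at most
\[
2^{k^*}\sum_{l\geq k^*}2^{-l}\Big(\frac{2\beta_j}\delta\Big)^q=2\Big(\frac{2\beta_j}{\delta}\Big)^q\le\Big(\frac{\beta_j}{\delta\theta}\Big)^q,
\]
where we used $\theta\le1/4$. Later blocks contain no hasty work. Summing \eqref{eq:paylow} over the periods counted in $\Phi_1$, we conclude that
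\[
\frac{\delta^{q+1}}{q+1}\Phi_1\le2\sum_j\Big(\frac{\beta_j}{\delta\theta}\Big)^q,
\]
which is the claim. \qed

\section{Proof of Proposition \ref{prop:overdue}}
By Proposition~\ref{prop:dich}, the overdue jobs receive at least $\delta|I|=\delta2^l\lambda_I$ in every period $I\in\cB_l$ that is counted in $\Phi_2$. Hence
\begin{equation}\label{eq:over}
\delta\Phi_2\le\sum_j\ \sum_{l\geq0}\ \sum_{\substack{I\in\cB_l\\ j\text{ overdue in }I}}\frac{w_j(I)}{2^l}\,\lambda_I^q .
\end{equation}
Fix $j$. For $k\le\bar k_j$, let $z_k=\min\{p_j,2^{k+1}-1\}$ be its total work in blocks $0,\dots,k$.

Suppose that $j$ is overdue in $I=[a,b)\in\cB_l$, and let $k\le l$ be the highest of its blocks that receives work in $I$. Then $w_j(I)\le z_k$ and $x_j(a)\le z_k$. Proposition~\ref{prop:basic}(iii) gives
\[
a-r_j\le D_j(x_j(a))-r_j\le\bar\sigma_jz_k .
\]
The definition of an overdue job now implies
\[
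\delta|I|<(a-r_j)\sqrt{w_j(I)/p_j}\le\bar\sigma_jz_k\sqrt{z_k/p_j}.
\]
Using $z_k\le2^{k+1}$, $z_k\le p_j$ and $q\geq1$, we obtain
\[
\lambda_I^q\le\Big(\frac{\bar\sigma_j}{\delta}\Big)^q\,2^{(k+1-l)q}\sqrt{z_k/p_j}.
\]

For fixed $k$ and $l$, the periods in question are disjoint, and in them $j$ receives only work from blocks $0,\dots,k$. Their values $w_j(I)$ therefore sum to at most $2^{k+1}$. The contribution of $j$ to \eqref{eq:over} is thus at most
\[
\Big(\frac{\bar\sigma_j}\delta\Big)^q\ \sum_{k=0}^{\bar k_j}\sqrt{z_k/p_j}\ \sum_{l\geq k}2^{(k+1-l)(q+1)}.
\]
The inner sum equals $2^{q+1}/(1-2^{-(q+1)})$, which is at most $\frac83\,2^q$. Moreover, $z_k\le p_j$ for all $k$, and $z_{k-1}\le z_k/2$ for $1\le k<\bar k_j$. Therefore
\[
\sum_{k=0}^{\bar k_j}\sqrt{z_k/p_j}\le1+\frac1{1-2^{-1/2}}<\frac92 .
\]
Job $j$ thus contributes at most $12(2\bar\sigma_j/\delta)^q$. Summing over $j$ and dividing by $\delta$ proves the claim. \qed

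\section{Proof of Theorem \ref{th:lower}}
Release $K$ jobs at time $0$, and assign the sizes $2^0,\dots,2^{K-1}$ to them by a uniformly random permutation. Serving them in increasing order of size at capacity $1/s$ gives each a slowdown below $2s$. Thus $\|S^*\|_q\le2sK^{1/q}$.

We may assume that the scheduler completes all jobs almost surely. Let $i<i'$. Condition on the random choices of the scheduler and on the placement of all sizes other than $2^i$ and $2^{i'}$. Two equally likely assignments remain. Their runs agree until one of the two jobs concerned has received work $2^i$, and in one of the assignments this job is the larger one. So, with probability at least $1/2$, the job of size $2^{i'}$ has received at least $2^i$ work when the job of size $2^i$ completes.

The link has capacity $1$, so the job of size $2^i$ has expected slowdown at least $1+(K-1-i)/2$. Summing over $i$ gives $\mathbb E\|S\|_1\geq K^2/4$. By H\"older's inequality,
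\[
\mathbb E\|S\|_q\geq K^{1/q-1}\,\mathbb E\|S\|_1\geq\tfrac14K^{1+1/q}.
\]
Some fixed permutation attains at least this expectation, and it gives the required instance. \qed

\begin{thebibliography}{99}
\small
\bibitem{BCM98} M.~A. Bender, S.~Chakrabarti and S.~Muthukrishnan. Flow and stretch metrics for scheduling continuous job streams. {\em SODA}, 1998.
\bibitem{pFabric} M.~Alizadeh, S.~Yang, M.~Sharif, S.~Katti, N.~McKeown, B.~Prabhakar and S.~Shenker. pFabric: Minimal near-optimal datacenter transport. {\em SIGCOMM}, 2013.
\bibitem{MRSG} S.~Muthukrishnan, R.~Rajaraman, A.~Shaheen and J.~Gehrke. Online scheduling to minimize average stretch. {\em FOCS}, 1999.
\bibitem{MPT94} R.~Motwani, S.~Phillips and E.~Torng. Nonclairvoyant scheduling. {\em Theoretical Computer Science}, 130(1), 1994.
\bibitem{PIAS} W.~Bai, L.~Chen, K.~Chen, D.~Han, C.~Tian and H.~Wang. Information-agnostic flow scheduling for commodity data centers. {\em NSDI}, 2015.
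\bibitem{KP00} B.~Kalyanasundaram and K.~Pruhs. Speed is as powerful as clairvoyance. {\em Journal of the ACM}, 47(4), 2000.
\bibitem{BD07} N.~Bansal and K.~Dhamdhere. Minimizing weighted flow time. {\em ACM Transactions on Algorithms}, 3(4), 2007.
\bibitem{IKM18} S.~Im, J.~Kulkarni and K.~Munagala. Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints. {\em Journal of the ACM}, 65(1), 2018.
\bibitem{JLZ26} S.~J\"ager, A.~Lindermayr and B.~Zondervan. Single-machine guarantees on unrelated machines and beyond: Proportional fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545, 2026.
\bibitem{BDKS} N.~Bansal, K.~Dhamdhere, J.~K\"onemann and A.~Sinha. Non-clairvoyant scheduling for minimizing mean slowdown. {\em Algorithmica}, 40(4), 2004. Preliminary version in {\em STACS}, 2003.
\bibitem{BP03} N.~Bansal and K.~Pruhs. Server scheduling in the $L_p$ norm: A rising tide lifts all boat. {\em STOC}, 2003.
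\bibitem{KMT98} F.~P. Kelly, A.~K. Maulloo and D.~K.~H. Tan. Rate control for communication networks: Shadow prices, proportional fairness and stability. {\em Journal of the Operational Research Society}, 49(3), 1998.
\bibitem{JY23} K.~Ji and L.~Ying. Network utility maximization with unknown utility functions: A distributed, data-driven bilevel optimization approach. arXiv:2301.01801, 2023.
\bibitem{ZF93} H.~Zhang and D.~Ferrari. Rate-controlled static-priority queueing. {\em INFOCOM}, 1993.
\bibitem{GK99} R.~J. Gibbens and F.~P. Kelly. Resource pricing and the evolution of congestion control. {\em Automatica}, 35(12), 1999.
\bibitem{MW00} J.~Mo and J.~Walrand. Fair end-to-end window-based congestion control. {\em IEEE/ACM Transactions on Networking}, 8(5), 2000.
\end{thebibliography}
\end{document}
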